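# Sharp conditions for asymptotic normality in panel regression with nonstrong factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyhum and Gautier estimate the slope of a panel regression with interactive effects by projecting out estimated factors and loadings. They prove asymptotic normality when the first step converges fast enough. This paper improves that theorem in two ways. First, under standard bounds on the errors, any first step that is consistent in nuclear norm can be adjusted to give the same limit, however slowly it converges. Second, the factor strength required under unknown cross-sectional and serial correlation is determined exactly. Let $N\ge T$, let there be $r=O(T^{1/4})$ factors, and let $s$ be a lower bound on the nonzero singular values of each factor component. An explicit estimator is asymptotically normal with the oracle variance if $s^2/(N+r\sqrt{NT})\to\infty$. Otherwise no estimator has a centered $\sqrt{NT}$-normal limit that holds throughout the model, even in cases where all factors can be estimated consistently.

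## 1 Introduction

The object of study is the slope $\beta\in\mathbb R^K$ in

$$Y=\sum_{k=1}^K\beta_kX_k+\Gamma+E,\qquad X_k=\Pi_k+E_k. \tag{1.1}$$

All matrices are $N\times T$, and only $Y,X_1,\dots,X_K$ are observed. The columns of $\Gamma,\Pi_1,\dots,\Pi_K$ together span a space of dimension at most $r$, and so do their rows. The errors may be heteroskedastic and correlated in both dimensions. After transposing if necessary, $N\ge T$.

Pesaran (2006) and Bai (2009) treat a fixed number of strong factors. Beyhum and Gautier (2020), henceforth BG, allow the factors to be nonstrong and to grow in number. Their Theorem 3.1 gives the limit law of least squares after estimated factors and loadings have been projected out. With first-step errors $u_N$ and $v_N$, it requires $u_Nv_N\sqrt N\to0$. For principal components analysis (PCA) with weakest singular value $s$, this becomes

$$s^2\gg rN^{3/2}. \tag{1.2}$$

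Conditions attributed to BG are those of the 2020 preprint. I have not compared them line by line with the published version (Beyhum and Gautier, 2023).

Several other papers relax the strong factor assumption. For i.i.d. Gaussian errors, Zhu (2019) attains the rate $\sqrt{NT}$ at any strength and shows that undetectable factors make inference less precise. Armstrong et al. (2022) obtain valid intervals by adding a bound on the bias. Chen and Freeman (2026) prove normality of a cross-fitted estimator with a fixed number of factors. When $N\asymp T$ and the squared strengths in the outcome and the regressors are $N^\alpha T$ and $N^{\alpha'}T$, their sufficient condition is $\alpha+\alpha'>5/3$. Their estimator keeps factors specific to the regressors, so its variance can be smaller than that of BG. Freeman and Kristensen (2026) treat nonparametric heterogeneity using orthogonal moments and sample splitting.

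This paper makes three contributions.

1. **No first-step rate is needed.** BG's second step is kept and the first step is adjusted. Under standard error bounds, consistency in nuclear norm replaces all their rate conditions, for any ratio $N/T$ (Theorem 3.1).

2. **Much weaker factors suffice.** For $r=O(T^{1/4})$, an explicit estimator has BG's limit law when
$$s^2\gg N+r\sqrt{NT} \tag{1.3}$$
(Theorem 4.2). This range of $r$ contains the range allowed by BG's PCA conditions.

3. **Condition (1.3) is necessary**, whatever the estimator (Theorem 5.1). The term $r\sqrt{NT}$ binds even when every factor is detectable.

In item 2, $s$ bounds the singular values of each of $\Gamma,\Pi_1,\dots,\Pi_K$, whereas BG bound those of their concatenations. Under BG's definition, (1.3) is still necessary. It is sufficient when $r$ is bounded, and also when $N\asymp T$ and the errors are symmetric (Theorem 4.1). Under that definition a gap remains when $r$ and $N/T$ both diverge.

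The explicit estimator draws on earlier ideas. Cui et al. (2022) remove factors separately from regressors and residuals. Instruments are used to handle latent loadings by Ahn et al. (2013), Gagliardini and Gouriéroux (2017), and Juodis and Sarafidis (2022). Chen et al. (2021) show that asymmetry reduces spectral bias. To my knowledge, the adjustment in Theorem 3.1, the threshold (1.3) and the construction behind its second term are new.

Section 2 defines the adjusted estimator and Section 3 gives its limit law. Section 4 treats PCA, and Section 5 gives the converse. Proofs are in the Appendix.

**Preliminaries.** Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius, nuclear and operator norms are $|A|_2$, $|A|_*$ and $\|A\|$, and $A^+$ is the pseudoinverse. Projectors are orthogonal. Models are indexed by $N$, with $T\to\infty$, $K$ fixed and $\beta$ bounded. The numbers $r\ge1$ and $s$ may depend on $N$. The notation $a\gg b$ means $a/b\to\infty$, and w.p.a.1 means with probability approaching one. The constant $C$ may change from line to line.

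## 2 The estimator

Let $P_u$ and $P_v$ project on the joint column space and the joint row space of $\Gamma,\Pi_1,\dots,\Pi_K$. Put $M_z=I-P_z$ for $z=u,v$, and $M=(M_u,M_v)$. Let $Z(b)=Y-\sum_kb_kX_k$ and $Z=Z(\beta)=\Gamma+E$.

For a pair of projectors $\widehat M=(\widehat M_u,\widehat M_v)$, BG's second step is

$$\widehat\beta(\widehat M)=\operatorname*{argmin}_b\,|\widehat M_uZ(b)\widehat M_v|_2^2,$$

with ties broken by smallest norm. With $\widehat Z=Z(\widehat\beta(\widehat M))$, the variance estimators are

$$\widehat\Sigma_{kl}=\frac{\langle\widehat M_uX_k\widehat M_v,X_l\rangle}{NT},\qquad \widehat\sigma^2=\frac{|\widehat M_u\widehat Z\widehat M_v|_2^2}{NT}.$$

Fix two scales $1\le\nu\le\rho=O(\sqrt{NT})$. The leading choice is $\rho=\sqrt N$ and $\nu=\sqrt T$. With $\widehat P_u=I-\widehat M_u$, define

$$D(\widehat M)=\max_k\max\left\{\frac{\|\widehat M_uX_k\|}{\rho},\ \frac{\|\widehat M_u\widehat Z\|}{\rho},\ \frac{\|\widehat P_uX_k\widehat M_v\|}{\nu},\ \frac{\|X_k^\top\widehat M_u\widehat Z\|}{\rho\nu}\right\}.$$

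This statistic checks whether four residual matrices are as small as they would be at the true projectors. The distance between two pairs is

$$d(M,M')=|M_u-M_u'|_*+|M_v-M_v'|_*.$$

Let $\check M$ be any first-step pair of projectors and let $\eta>0$. Among the pairs within distance $\eta$ of $\check M$, select measurably one, $\widehat M$, at which $D$ is within 1 of its infimum. The *adjusted estimator* is $\widehat\beta(\widehat M)$. The selection is a nonconvex problem, and no fast algorithm for it is claimed. The estimator of Theorem 4.2 avoids it.

## 3 Sufficient conditions for asymptotic normality

Write $\widetilde A=M_uAM_v$. The first assumption is BG's Assumption 3.1, except that they take $\Omega=\sigma^2\Sigma$.

**Assumption 3.1.** For a positive definite $\Sigma$, a matrix $\Omega$ and $\sigma>0$:

(i) $\langle\widetilde E_k,\widetilde E_l\rangle/(NT)\xrightarrow{\mathbb P}\Sigma_{kl}$ and $|\widetilde E|_2^2/(NT)\xrightarrow{\mathbb P}\sigma^2$;

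(ii) $(\langle\widetilde E_k,\widetilde E\rangle)_k/\sqrt{NT}\xrightarrow{d}\mathcal N(0,\Omega)$.

**Assumption 3.2.** For $W\in\{E,E_1,\dots,E_K\}$ and all $k$,
$$\|W\|=O_P(\rho),\qquad\|P_uW\|=O_P(\nu),\qquad\|E_k^\top E\|=O_P(\rho\nu).$$

With $\nu=\rho$, Assumption 3.2 is just BG's definition of $\rho_N$. The next lemma allows a smaller $\nu$ without restricting the pattern of dependence inside each error matrix.

**Lemma 3.1.** *Let $r=o(T)$. Suppose that, given $\Gamma,\Pi_1,\dots,\Pi_K$, the matrix $E$ is independent of $(E_1,\dots,E_K)$ and each error matrix $W$ satisfies $\mathbb Ee^{\langle A,W\rangle}\le e^{\kappa^2|A|_2^2/2}$ for all $A$, with $\kappa$ fixed. Then Assumption 3.2 holds with $\rho=\sqrt N$ and $\nu=\sqrt T$. Moreover, Assumption 3.1 is equivalent to the same statement without tildes.*

**Theorem 3.1 (Asymptotic normality).** *Let Assumptions 3.1 and 3.2 hold. If $d(\check M,M)\le\eta$ w.p.a.1 and $\eta\rho\nu=o(\sqrt{NT})$, the adjusted estimator satisfies*

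$$\sqrt{NT}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1}),\qquad\widehat\Sigma\xrightarrow{\mathbb P}\Sigma,\qquad\widehat\sigma^2\xrightarrow{\mathbb P}\sigma^2. \tag{3.1}$$

*For $\rho=\sqrt N$ and $\nu=\sqrt T$, the rate condition is simply $\eta\to0$.*

When $\Omega=\sigma^2\Sigma$, (3.1) is BG's conclusion and yields the usual confidence intervals. Estimation of a general $\Omega$ is not addressed here.

To compare the hypotheses, let $u_N,v_N$ be the Frobenius errors of the first step and $h_N$ the Frobenius size of the data. BG's conditions include

$$\sqrt r\,(u_N\vee v_N)\rho^2=o(\sqrt{NT}),\qquad u_Nv_N\rho h_N=o(\sqrt{NT}).$$

The first is their condition (vi) in the form their proof uses; the printed statement omits the square. When the ranks are correctly estimated, $d(\check M,M)=O_P(\sqrt r\,(u_N\vee v_N))$. Theorem 3.1 therefore replaces $\rho^2$ by $\rho\nu$ in the first condition and removes the second.

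The adjustment cannot be omitted. Take $N=T$, $K=1$, independent standard normal errors, and $\Gamma=\Pi_1=Nuv^\top$ with unit vectors $u,v$. Projecting out fixed vectors at angle $N^{-1/8}$ from $u$ and $v$ is a consistent first step. Yet the unadjusted estimator has an error of order $N^{-1/2}$, against a standard error of order $N^{-1}$.

## 4 Estimation using principal components analysis

### 4.1 Strength of the factors

Let $\Pi_0=\Gamma+\sum_k\beta_k\Pi_k$, $\Pi_u=(\Pi_0,\dots,\Pi_K)$ and $\Pi_v=(\Pi_0^\top,\dots,\Pi_K^\top)$. Two notions of strength are used.

- The factors have *joint strength* $s$ if all nonzero singular values of $\Pi_u$ and $\Pi_v$ are at least $s$. This is BG's notion.
- They have *separate strength* $s$ if all nonzero singular values of each of $\Gamma,\Pi_1,\dots,\Pi_K$ are at least $s$.

Neither notion implies the other, and both allow a factor to be absent from some equations. In BG's parametrization each low-rank matrix is a linear combination of matrices $\lambda_jf_j^\top$. The two strengths have the same order if, for example, the $\lambda_j$ are orthogonal, the $f_j$ are orthogonal, and each coefficient is zero or of order one.

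**Assumption 4.1.**

(i) $\Gamma,\Pi_1,\dots,\Pi_K$ are nonrandom, with Frobenius norms $O(\sqrt{NT})$.

(ii) $E$ and $(E_1,\dots,E_K)$ are independent and centered. Each is a $\kappa$-Lipschitz function of a standard Gaussian vector, with $\kappa$ fixed.

Random factors can be handled by conditioning. Part (ii) allows any Gaussian covariance matrices with bounded eigenvalues, as well as Lipschitz transformations of such errors. It implies the moment bound in Lemma 3.1.

Throughout this section, PCA retains the singular values above a threshold $\lambda$ with $\sqrt N\ll\lambda\le s/2$. The threshold serves only to select the ranks.

### 4.2 Convergence results

Let $\check M_u$ and $\check M_v$ annihilate the retained left singular vectors of $(Y,X_1,\dots,X_K)$ and $(Y^\top,X_1^\top,\dots,X_K^\top)$. Then $\widehat\beta(\check M)$ is BG's PCA estimator, apart from the rule for selecting ranks.

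**Theorem 4.1.** *Let Assumption 3.1 hold and let the factors have joint strength $s$.*

*(i) Suppose Assumption 3.2 holds with $\rho=\sqrt N$ and $\nu=\sqrt T$, and $s^2\gg r^2N$. Then the adjusted estimator satisfies (3.1) for any $\eta$ with $r\sqrt N/s\ll\eta\ll1$.*

*(ii) Suppose Assumption 4.1 holds, $(E,E_1,\dots,E_K)$ has the same law as its negative, and $s^2\gg rN^{3/2}/\sqrt T$. Then the unadjusted estimator $\widehat\beta(\check M)$ satisfies (3.1).*

To reach (1.3) when both $r$ and $N/T$ diverge, PCA is applied to each equation separately. For a matrix $A$, let $U(A)$ collect its retained left singular vectors, and put $A^\circ=A-U(A)U(A)^\top A$. Define

$$\tau=\max\left\{\frac TN,\frac{T^{1/4}}{\sqrt N}\right\},\qquad g(\Theta)=\Theta^\top(\Theta\Theta^\top+\tau^2I)^{-1}.$$

With $\widehat U_k=U(X_k)$ and $\widehat U_0=U(Z(b))$, the estimating function is

$$\phi_k(b)=\Big\langle X_k^\circ,\ \big[I-\widehat U_0\,g(\widehat U_k^\top\widehat U_0)\,\widehat U_k^\top\big]Z(b)^\circ\Big\rangle. \tag{4.1}$$

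The bracket partials out the loadings of the regression error, using the loadings of $X_k$ as instruments. The ridge term $\tau$ covers the case where these instruments are weak or irrelevant.

A cruder function supplies the starting value. Let $G_k(b)=X_k^{\circ\top}Z(b)$ and $R=\lfloor\sqrt T\rfloor$, and write $[\cdot]_R$ for a best approximation of rank at most $R$. Set

$$\psi_k(b)=\operatorname{tr}\big(G_k(b)-[G_k(b)]_R\big),\qquad\widehat\Sigma_{kl}=\frac{\langle X_k^\circ,X_l^\circ\rangle}{NT}.$$

Start from $b=0$ and apply $b\leftarrow b+(NT\widehat\Sigma)^{-1}\psi(b)$ a total of $\lceil\log N\rceil$ times. Then apply $b\leftarrow b+(NT\widehat\Sigma)^{-1}\phi(b)$ five times. Call the result $\widehat\beta^{IV}$, and put $\widehat\sigma^2=|Z(\widehat\beta^{IV})^\circ|_2^2/(NT)$.

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold, let $r=O(T^{1/4})$, and let the factors have separate strength $s$. If $s^2\gg N+r\sqrt{NT}$, then $\widehat\beta^{IV}$ satisfies (3.1).*

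With $r$ factors of strength $s$, BG's bound $h_N^2=O(NT)$ gives $rs^2=O(NT)$. Together with (1.2), this forces $r=o(T^{1/4})$. The bound on $r$ in Theorem 4.2 is therefore weaker than theirs.

### 4.3 Examples

**Example 1.** Let $r$ be fixed. Under either notion of strength, $s^2\gg N$ suffices. With strong factors, this removes BG's condition $N=o(T^2)$. With $N\asymp T$ and $s^2=N^\alpha T$, it replaces their condition $\alpha>1/2$ by $\alpha>0$.

**Example 2.** Let the joint strength satisfy $s^2\asymp NT/r$, as in BG's second example. They require $r^2\sqrt N=o(T)$. Theorem 4.1(i) requires $r^3=o(T)$, whatever $N$. Theorem 4.1(ii) requires $r^2\sqrt N=o(T^{3/2})$.

## 5 Necessity of the strength condition

The converse already holds in a small Gaussian class. Let $\mathcal C_N(r,s,\sigma)$ consist of the models (1.1) with $K=1$ and $|\beta|\le1$ such that:

- $\Gamma$ and $\Pi_1$ are nonrandom, have Frobenius norms at most $\sqrt{NT}$, and have both joint and separate strength $s$;
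- $E$ and $E_1$ are independent, centered and Gaussian;
- each of the two $NT\times NT$ covariance matrices has eigenvalues in $[\sigma^2/2,2\sigma^2]$ and differs from $\sigma^2I$ by a matrix of rank at most $rN$.

Each error matrix is then within Frobenius distance $O_P(\sqrt{rN})$ of one with i.i.d. entries. If $r=o(T)$, every sequence from the class therefore satisfies Assumptions 3.1 and 4.1, and the limit in (3.1) is $\mathcal N(0,1)$.

**Theorem 5.1.** *Let $2\le r=o(\sqrt T)$, and suppose that $s^2/(N+r\sqrt{NT})$ does not tend to infinity. Then, for some $\sigma>0$, there is no estimator $\widehat\beta$ and no $v\in(0,\infty)$ such that*
$$\sqrt{NT}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,v)$$
*along every sequence of models from $\mathcal C_N(r,s,\sigma)$.*

**Corollary 5.1.** *Let $2\le r=O(T^{1/4})$. An estimator that has the limit law in (3.1) for all models satisfying Assumptions 3.1 and 4.1 with separate strength $s$ exists if and only if $s^2\gg N+r\sqrt{NT}$.*

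The corollary combines Theorems 4.2 and 5.1. In the range $N\ll s^2=O(r\sqrt{NT})$, PCA finds the ranks and estimates both projectors consistently in operator norm. The limit law in (3.1) is nevertheless unattainable.

## References

Ahn, S. C., Y. H. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. *Journal of Econometrics* 174, 1–14.

Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Beyhum, J. and E. Gautier (2020). Factor and factor loading augmented estimators for panel regression. arXiv:2010.01837.

Beyhum, J. and E. Gautier (2023). Factor and factor loading augmented estimators for panel regression with possibly nonstrong factors. *Journal of Business & Economic Statistics* 41, 270–281.

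Bordenave, C., D. Chafaï and D. García-Zelada (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields* 182, 1163–1181.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chen, K. and H. Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Chen, Y., C. Cheng and J. Fan (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics* 49, 435–458.

Cui, G., M. Norkutė, V. Sarafidis and T. Yamagata (2022). Two-stage instrumental variable estimation of linear panel data models with interactive effects. *Econometrics Journal* 25, 340–361.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

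Gagliardini, P. and C. Gouriéroux (2017). Double instrumental variable estimation of interaction models with big data. *Journal of Econometrics* 201, 176–197.

Juodis, A. and V. Sarafidis (2022). An incidental parameters free inference approach for panels with common shocks. *Journal of Econometrics* 229, 19–54.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix

Three standard facts are used.

**(F1)** Let $\xi$ be a standard Gaussian vector. If $f$ is $\kappa$-Lipschitz, then $\mathbb Ee^{f(\xi)-\mathbb Ef(\xi)}\le e^{\kappa^2/2}$. If $f$ is locally Lipschitz, then $\operatorname{Var}f(\xi)\le\mathbb E|\nabla f(\xi)|^2$ (Boucheron et al., 2013, Theorems 5.5 and 3.20). Under Assumption 4.1, the variance of a function of the errors is thus at most $\kappa^2$ times the mean square of its local Lipschitz constant.

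**(F2)** Suppose $A$ and $A'$ each have $j$ singular values above $3s/4$ and all others below $s/4$. Then the projectors on their leading $j$ left (or right) singular vectors differ by at most $C/s$ times the norm of $A-A'$. This holds in operator norm and in Frobenius norm (Wedin, 1972).

**(F3)** An $n\times m$ standard Gaussian matrix with $m\le n\to\infty$ has norm at most $3\sqrt n$ w.p.a.1. If $m=o(n)$, all its singular values are $\sqrt n(1+o_P(1))$, uniformly (Vershynin, 2018, Chapters 4 and 7).

### Proof of Lemma 3.1

Condition on the low-rank matrices. Let $A$ be a fixed matrix with $N$ rows and rank at most $j$. A union bound over $1/4$-nets of the unit spheres of its column space and of $\mathbb R^T$ gives

$$\mathbb P\big(\|A^\top W\|>C\kappa\|A\|(\sqrt j+\sqrt T+x)\big)\le2e^{-x^2}. \tag{A.1}$$

Take $A=I$, then $A=P_u$, and then $A=E_k$ with $W=E$, conditioning on $E_k$. This proves Assumption 3.2.

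The matrix $W-\widetilde W$ has rank at most $2r$, so its Frobenius norm is $O_P(\sqrt{rN})=o_P(\sqrt{NT})$. This handles Assumption 3.1(i). For (ii), conditioning on $E_k$ gives

$$\langle\widetilde E_k,\widetilde E\rangle-\langle E_k,E\rangle=\langle\widetilde E_k-E_k,E\rangle=O_P(\sqrt{rN}).\qquad\square$$

### Proof of Theorem 3.1

**The adjusted pair.** Assumption 3.1 gives $\widehat\beta(M)-\beta=O_P((NT)^{-1/2})$. Also $M_uX_k=M_uE_k$, $M_uZ=M_uE$, $P_uX_kM_v=P_uE_kM_v$ and

$$X_k^\top M_uZ=E_k^\top E-(P_uE_k)^\top P_uE.$$

Replacing $Z$ by $Z(\widehat\beta(M))$ changes the last matrix by $O_P(\rho^2/\sqrt{NT})=O_P(\rho\nu)$ in operator norm. Hence $D(M)=O_P(1)$. Since $M$ is a candidate w.p.a.1, it follows that $D(\widehat M)=O_P(1)$ and that $d(\widehat M,M)\le2\eta$ w.p.a.1.

For any $A$,

$$|\widehat M_uA\widehat M_v-M_uAM_v|_2\le d(\widehat M,M)\,\big(\|\widehat M_uA\|+\|AM_v\|\big). \tag{A.2}$$

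For $A=X_k$ the right side is $O_P(\eta\rho)=o_P(\sqrt{NT})$. Thus $\widehat\Sigma\xrightarrow{\mathbb P}\Sigma$.

**An exact identity.** Put $J_z=\widehat M_z-M_z$. Then $J_u=\widehat M_uJ_uP_u+\widehat P_uJ_uM_u$. Changing one projector at a time in $\operatorname{tr}(\widehat M_vX_k^\top\widehat M_uZ\widehat M_v)$ gives

$$\begin{aligned}
\langle\widehat M_uX_k\widehat M_v,Z\rangle-\langle\widetilde E_k,\widetilde E\rangle
={}&\operatorname{tr}\big[\widehat M_v(X_k^\top\widehat M_uZ)J_v\big]+\operatorname{tr}\big[J_v(X_k^\top M_uZ)M_v\big]\\
&+\operatorname{tr}\big[(\widehat M_uX_k\widehat M_v)^\top J_u(P_uEM_v)\big]\\
&+\operatorname{tr}\big[(\widehat P_uX_k\widehat M_v)^\top J_u(M_uEM_v)\big].
\end{aligned}$$

Bound each trace by the nuclear norm of $J_z$ times the operator norms of the other factors. The last three are $O_P(\eta\rho\nu)$. For the first, $D(\widehat M)=O_P(1)$ gives

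$$\|X_k^\top\widehat M_uZ\|=O_P(\rho\nu+\rho^2|\widehat\beta-\beta|).$$

The normal equations therefore read

$$NT\,\widehat\Sigma(\widehat\beta-\beta)=(\langle\widetilde E_k,\widetilde E\rangle)_k+O_P\big(\eta\rho\nu+\eta\rho^2|\widehat\beta-\beta|\big).$$

Because $\eta\rho\nu=o(\sqrt{NT})$ and $\eta\rho^2=o(NT)$, the limit law follows. Finally, (A.2) with $A=\widehat Z$ gives $|\widehat M_u\widehat Z\widehat M_v-\widetilde E|_2=o_P(\sqrt{NT})$. Hence $\widehat\sigma^2\xrightarrow{\mathbb P}\sigma^2$. $\square$

### A result on PCA

**Lemma A.1.** *Let $L=U\Lambda F^\top$ be a compact singular value decomposition with singular values at least $s$. There are maps $W\mapsto\widehat U(W)$ and $W\mapsto\widehat F(W)$, defined for all $W$, and absolute constants $c_0,C>0$ such that:*

*(i) Both maps are $C/s$-Lipschitz in Frobenius norm, $\widehat U$ has orthonormal columns, and*
$$\|\widehat U-U\|+\|\widehat F-F\|\le C\min(1,\|W\|/s).$$

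*(ii) If $\|W\|\le c_0s$, then $\widehat U$ spans the leading $\operatorname{rank}(L)$ left singular vectors of $L+W$, and*
$$(I-\widehat U\widehat U^\top)(L+W)=(I-\widehat U\widehat U^\top)\,W\,(I-\widehat FF^\top).$$

**Proof.** For $\|W\|\le c_0s$, let $P$ and $Q$ be the leading left and right singular projectors of $L+W$. By Weyl's inequality and (F2), they are $C/s$-Lipschitz in both norms. Put

$$\widehat U=PU(U^\top PU)^{-1/2},\qquad\widehat F=QF(F^\top QF)^{-1}.$$

For small $c_0$, the matrices in parentheses are within $1/2$ of the identity. Power series expansions then give (i) on this ball. Extend both maps by first clipping the singular values of $W$ at $c_0s$. Clipping is the Frobenius projection on a convex set, so (i) is preserved.

For (ii), $F^\top\widehat F=I$ gives $L(I-\widehat FF^\top)=0$, and $(I-P)(L+W)Q=0$ gives $(I-P)(L+W)\widehat F=0$. $\square$

### Proof of Theorem 4.1

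Write the concatenated data as $\Pi_z+E_z$ for $z=u,v$, and put $\epsilon=\sqrt N/s$. Since $\|E_z\|=O_P(\sqrt N)$, the ranks are selected correctly w.p.a.1. Lemma A.1 gives $\|\check M_z-M_z\|=O_P(\epsilon)$. Hence $d(\check M,M)=O_P(r\epsilon)$, and (i) follows from Theorem 3.1.

For (ii), matrix remainders are in operator norm. Lemma A.1(ii) gives the first relation below. Multiplying it by $\Pi_z^+$ gives the second:

$$\check M_z\Pi_z=-M_zE_z\Pi_z^+\Pi_z+O_P(\epsilon\sqrt N),\qquad\check M_zP_z=-M_zE_z\Pi_z^++O_P(\epsilon^2).$$

The diagonal blocks of $\check M_z-M_z$ are $P_z\check M_zP_z$ and $-M_z(I-\check M_z)M_z$, and both are $O_P(\epsilon^2)$. Thus

$$\check M_z-M_z=\check M_zP_z+P_z\check M_z+O_P(\epsilon^2).$$

Let $A=L+W$ be $X_k$ or $Z$, split into its low-rank part and its error. Then

$$\check M_uA\check M_v-\widetilde W=(\check M_uL)(P_v\check M_v)+(\check M_u-M_u)W\check M_v+M_uW(\check M_v-M_v).$$

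The matrix $L$ is a bounded linear combination of the blocks of $\Pi_u$. Substituting the expansions shows that the right side is $B_A+O_P(\epsilon^2\sqrt N)$, where $B_A=O_P(\epsilon\sqrt N)$ is homogeneous of degree two in the errors. Both $B_A$ and the remainder have rank $O(r)$. Therefore

$$\langle\check M_uX_k\check M_v,Z\rangle=\langle\widetilde E_k,\widetilde E\rangle+\langle B_{X_k},\widetilde E\rangle+\langle\widetilde E_k,B_Z\rangle+O_P(rN^2/s^2).$$

The two middle terms are homogeneous cubics, so they have mean zero by symmetry. Each is a sum of boundedly many traces. Every trace contains three error matrices, fixed matrices of bounded norm, and one factor $\Pi_z^+$ or its transpose, with $|\Pi_z^+|_2\le\sqrt r/s$. By (F1) and (A.1), these terms are $O_P(\sqrt r\,N/s)$.

All remainders are thus $o_P(\sqrt{NT})$. Also $|\check M_uA\check M_v-\widetilde W|_2=O_P(\sqrt r\,N/s)=o_P(\sqrt{NT})$. These two facts give (3.1). $\square$

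### Proof of Theorem 4.2

By Lemma A.1, $\|X_k^\circ\|=O_P(\sqrt N)$ and $|X_k^\circ-E_k|_2=O_P(\sqrt{rN})$. Lemma 3.1 then gives $\widehat\Sigma\xrightarrow{\mathbb P}\Sigma$. Throughout, $e=\beta-b$.

**Step 1: the starting value.** The matrix $G_k(b)$ is the sum of a matrix $G^*$ of rank at most $r\le R$ and of

$$J=X_k^{\circ\top}\Big(E+\sum_le_lE_l\Big).$$

The difference $[G_k(b)]_R-G^*$ has rank at most $2R$ and norm at most $2\|J\|$. Hence $|\psi_k(b)-\operatorname{tr}J|\le4R\|J\|$.

Since $X_k^\circ$ is independent of $E$, both $\|X_k^{\circ\top}E\|$ and $\langle X_k^\circ,E\rangle$ are $O_P(\sqrt{NT})$. Moreover, $\|X_k^{\circ\top}E_l\|=O_P(N)$ and $\langle X_k^\circ,E_l\rangle=NT(\widehat\Sigma_{kl}+o_P(1))$. One update therefore gives

$$|e_{\rm new}|\le o_P(1)\,|e|+O_P(N^{-1/2}),$$

with random coefficients that do not depend on $b$. After $\lceil\log N\rceil$ updates, $|e|=O_P(N^{-1/2})$.

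It remains to show that, for any random $b$ with $\delta:=\sqrt{NT}\,|e|=O_P(\sqrt T)$,

$$\phi(b)=(\langle E_k,E\rangle)_k+NT\,\widehat\Sigma e+\sqrt{NT}\,\big\{o_P(1)+O_P(T^{-1/8}\delta)\big\}. \tag{A.3}$$

Indeed, four updates then give $\delta=O_P(1)$, and the fifth gives the limit law. Consistency of $\widehat\sigma^2$ follows because $|Z(\widehat\beta^{IV})^\circ-E|_2=O_P(\sqrt{rN})$ by Lemma A.1.

**Step 2: decomposition.** Fix $k$. Apply Lemma A.1 to $\Gamma$, with index 0 and perturbation $W_0$, and to $\Pi_k$, with index 1 and perturbation $W_1=E_k$. If either matrix is zero, its singular vector matrices are empty. Define

$$V_j=W_j(I-\widehat F_jF_j^\top),\quad\alpha_j=\widehat U_j^\top V_j,\quad p=\widehat U_0^\top V_1,\quad q=\widehat U_1^\top V_0,\quad\Theta=\widehat U_1^\top\widehat U_0.$$

Expression (4.1) does not depend on the choice of orthonormal bases. Take $W_0=Z(b)-\Gamma$. Then, w.p.a.1, $X_k^\circ=V_1-\widehat U_1\alpha_1$ and $Z(b)^\circ=V_0-\widehat U_0\alpha_0$. Writing $g=g(\Theta)$ and expanding,

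$$\begin{aligned}
\phi_k(b)={}&\langle V_1,V_0\rangle-\operatorname{tr}(g\,qp^\top)-\operatorname{tr}\big[(I-g\Theta)\alpha_0p^\top\big]\\
&-\operatorname{tr}\big[(I-\Theta g)q\alpha_1^\top\big]+\operatorname{tr}\big[(\Theta-\Theta g\Theta)\alpha_0\alpha_1^\top\big].
\end{aligned} \tag{A.4}$$

For every $\Theta$, the singular value decomposition gives

$$\|g\|\le1/\tau,\qquad\|I-g\Theta\|\le1,\qquad\|I-\Theta g\|\le1,\qquad\|\Theta-\Theta g\Theta\|\le\tau. \tag{A.5}$$

Also $|g(\Theta)-g(\Theta')|_2\le\tau^{-2}|\Theta-\Theta'|_2$. To see this, let $\mathcal H$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\Theta,\Theta^\top$. The real part of $(\mathcal H-\mathrm i\tau I)^{-1}$ has off-diagonal blocks $g^\top,g$, and the resolvent identity gives the bound.

As a function of $(W_0,W_1)$, the matrix $\Theta$ is $C/s$-Lipschitz. The matrices $V_j,\alpha_j,p,q$ have local Lipschitz constants at most

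$$C\big(1+(\|W_0\|+\|W_1\|)/s\big). \tag{A.6}$$

In Steps 3 and 4, take $W_0=E$, so that $W_0$ and $W_1$ are independent. By (A.1), the quantity (A.6) has bounded moments of every order. So do $\|\alpha_j\|/\sqrt N$ and $(\|p\|+\|q\|)/\sqrt T$. In particular, (F1) gives $\operatorname{Var}\langle A,V_j\rangle\le C|A|_2^2$ for fixed $A$.

**Step 3: expectations.** Bars denote expectations, and $x,y$ are fixed unit vectors. Since $W_j$ is centered,

$$\bar V_j=-\mathbb E\big[W_j(\widehat F_j-\mathbb E\widehat F_j)\big]F_j^\top.$$

This matrix has rank at most $r$. By (F1), $\mathbb E|W_j^\top x|^2\le CT$ and $\mathbb E|(\widehat F_j-\mathbb E\widehat F_j)y|^2\le CT/s^2$. Cauchy–Schwarz gives the first bound below:

$$\|\bar V_j\|\le CT/s,\qquad\|\bar\alpha_j\|\le CN/s. \tag{A.7}$$

The second holds because $\alpha_j$ is within $C\|W_j\|^2/s$ of the centered matrix $U_j^\top W_j(I-F_jF_j^\top)$.

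Independence gives

$$x^\top\mathbb E[q\alpha_1^\top]y=\mathbb E\big[(\widehat U_1x)^\top\bar V_0\,\alpha_1^\top y\big].$$

The product of the means is at most $CNT/s^2$. Expanding $\bar V_0$ in singular vectors and using (F1) bounds the covariance part by $C|\bar V_0|_*/s\le CrT/s^2$. The same argument applies to $\alpha_0p^\top$. Since also $\mathbb E\alpha_0\alpha_1^\top=\bar\alpha_0\bar\alpha_1^\top$,

$$\|\mathbb Eq\alpha_1^\top\|+\|\mathbb E\alpha_0p^\top\|\le CNT/s^2,\qquad\|\mathbb E\alpha_0\alpha_1^\top\|\le CN^2/s^2. \tag{A.8}$$

Now let $H=qp^\top$, $u_1=\widehat U_1x$ and $u_0=\widehat U_0y$. Put $\mathcal K_{j,iti'}=\operatorname{Cov}(V_{j,it},u_{j,i'})$. By independence,

$$x^\top\bar Hy=\sum_{i,i',t}\big(\bar V_{0,it}\bar u_{0,i'}+\mathcal K_{0,iti'}\big)\big(\bar V_{1,i't}\bar u_{1,i}+\mathcal K_{1,i'ti}\big).$$

The covariance operator of $V_j$ is bounded, so $\sum_{i,t}\mathcal K_{j,iti'}^2\le C\operatorname{Var}(u_{j,i'})\le C/s^2$. The array $\mathcal K_j$ thus has Euclidean norm at most $C\sqrt N/s$. The term without any $\mathcal K_j$ equals $\bar u_1^\top\bar V_0\bar V_1^\top\bar u_0$. Using (A.7) for that term and Cauchy–Schwarz for the others,

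$$\|\bar H\|\le C\big(T^2+T\sqrt{rN}+N\big)/s^2. \tag{A.9}$$

**Step 4: the expansion at $b=\beta$.** The hypotheses give $rNT/s^2=o(\sqrt{NT})$ and $N/s^2\to0$.

For the first term of (A.4), put $B_j=W_j-V_j$, so that $\mathbb E|B_j|_2^2\le CrN$. Then

$$\langle W_1,W_0\rangle-\langle V_1,V_0\rangle=\langle W_1,B_0\rangle+\langle B_1,V_0-\bar V_0\rangle+\langle B_1,\bar V_0\rangle.$$

By conditioning, the first two terms are centered with variance $O(rN)$. The third has mean $-\langle\bar V_1,\bar V_0\rangle=O(rT^2/s^2)$ and variance at most $C|\bar V_0|_2^2=O(rN)$. Hence $\langle V_1,V_0\rangle=\langle E_k,E\rangle+o_P(\sqrt{NT})$.

By (F1), each entry of $\alpha_0p^\top$, $q\alpha_1^\top$ and $\alpha_0\alpha_1^\top$ has variance $O(N)$. These matrices are at most $r\times r$, so their centered versions have nuclear norm $O_P(r^{3/2}\sqrt N)$. By (A.5) and (A.8), the last three terms of (A.4) are

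$$O_P\big(r^{3/2}\sqrt N+rNT/s^2+\tau rN^2/s^2\big)=o_P(\sqrt{NT}),$$

uniformly in the value of $\Theta$. This uses

$$\tau rN^2/s^2\le rNT/s^2+\sqrt{NT}\,(rT^{-1/4})\,N/s^2.$$

For the remaining term, (F1) gives $\operatorname{Var}\operatorname{tr}(AH)\le CT|A|_2^2$ for fixed $A$. In particular $|H-\bar H|_2=O_P(r\sqrt T)$. For any random $\Theta'$, write

$$\operatorname{tr}[g(\Theta')H]=\operatorname{tr}[g(\Theta')\bar H]+\operatorname{tr}[g(\bar\Theta)(H-\bar H)]+\operatorname{tr}\big[(g(\Theta')-g(\bar\Theta))(H-\bar H)\big].$$

The first piece is at most $r\|\bar H\|/\tau$. By (A.9) and the definition of $\tau$, this is $O(rNT/s^2)+o(\sqrt N)$. The second piece is $O_P(\sqrt{rT}/\tau)=O_P(T^{-1/8}\sqrt{NT})$. For the third, use $\tau^2\ge\sqrt T/N$. Altogether,

$$\operatorname{tr}[g(\Theta')H]=o_P(\sqrt{NT})+O_P(rN)\,|\Theta'-\bar\Theta|_2. \tag{A.10}$$

By (F1), $|\Theta-\bar\Theta|_2=O_P(r/s)$. Since $r^2N/s=o(\sqrt{NT})$, this proves (A.3) at $b=\beta$.

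**Step 5: the expansion at a random $b$.** Replace $W_0=E$ by $E+\Delta$, where $\Delta=\sum_le_lX_l$ and $|\Delta|_2=O_P(\delta)$. Primes denote the new values. The bound (A.6) is $O_P(1)$ along the whole segment, so no independence between $b$ and the data is needed.

Each of $p,q,\alpha_0$ changes by $O_P(\delta)$ in Frobenius norm. The last three terms of (A.4) are therefore $o_P(\sqrt{NT})+O_P(\delta\sqrt{rN})$.

Next, $|H'-H|_*=O_P(\delta\sqrt{rT})$ and $|\Theta'-\Theta|_2=O_P(\delta/s)$. By (A.5) and (A.10),

$$\operatorname{tr}[g(\Theta')H']=o_P(\sqrt{NT})+O_P\big(\delta\sqrt{rT}/\tau+\delta rN/s\big).$$

Finally, $V_0'-V_0-\Delta$ has rank at most $r$ and Frobenius norm $O_P(\delta)$. Its inner product with $V_1$ is thus $O_P(\delta\sqrt{rN})$. Moreover, $|V_1-E_k|_2$ and $|X_l^\circ-E_l|_2$ are $O_P(\sqrt{rN})$, and $\langle E_k,\Pi_l\rangle=O_P(\sqrt{NT})$. Hence

$$\langle V_1,\Delta\rangle=NT(\widehat\Sigma e)_k+O_P(\delta\sqrt{rN}).$$

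Each of $\sqrt{rN}$, $\sqrt{rT}/\tau$ and $rN/s$ is $O(T^{-1/8}\sqrt{NT})$. This proves (A.3). $\square$

### Proof of Theorem 5.1

Along a subsequence, either $s^2=O(N)$ or $N+s^2=O(r\sqrt{NT})$. Write $X=X_1$. For each small $h>0$, two laws $Q_h$ and $P_h$ of $(X,Y)$ are constructed below. Up to $o(1)$ in total variation, both are mixtures of models in the class. The slope is zero under $Q_h$ and $(h+o(1))/\sqrt{NT}$ under $P_h$. They satisfy

$$\limsup_N\operatorname{TV}(P_h,Q_h)\le Ch^2, \tag{A.11}$$

with $C$ independent of $h$.

This suffices. Convergence along every sequence is uniform over the class, so it also holds under mixtures. An estimator as in the theorem would give

$$Q_h(\widehat\beta\le0)\to\tfrac12,\qquad P_h(\widehat\beta\le0)\to\Phi(-h/\sqrt v),$$

where $\Phi$ is the standard normal distribution function. For small $h$ this contradicts (A.11).

**Case 1: $s^2=O(N)$.** It is enough to obtain strength $\sqrt N/4$ with $\sigma=1$, and then to multiply the data by a large constant.

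Draw $f$ uniformly from $\{\pm T^{-1/2}\}^T$. Draw i.i.d. centered normal pairs $(\gamma_i,\pi_i)$ with variances $1/2$ and covariance $\varrho=h\sqrt{T/N}$. Set $\Gamma=\gamma f^\top$ and $\Pi_1=\pi f^\top$. Let the rows of $E$ and $E_1$ be independent $\mathcal N(0,I-ff^\top/2)$. For small $h$, this model belongs to the class w.p.a.1. Let $Q_h$ be the mixture with $\beta=0$.

Given $f$, corresponding rows of $X$ and $Z$ have identity covariances and cross-covariance $\varrho ff^\top$. For $\varrho=0$, the mixture is therefore the law $P_0$ of two independent standard Gaussian matrices. Let $P_h$ be the mixture with $\varrho=0$ and $\beta=h/\sqrt{NT}$.

Put $S=\langle X,Y\rangle/\sqrt{NT}$. Let $f'$ be an independent copy of $f$. The Gaussian second-moment formula gives

$$\mathbb E_0\Big(\frac{dQ_h}{dP_0}\Big)^2=\mathbb E\big(1-\varrho^2\langle f,f'\rangle^2\big)^{-N}\le\mathbb E\exp\Big(\frac{h^2T\langle f,f'\rangle^2}{1-h^2}\Big)\le1+h^2+Ch^4.$$

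The last step uses $\mathbb E\exp(xT\langle f,f'\rangle^2)\le(1-2x)^{-1/2}$ for $0\le x<1/2$. Likewise,

$$\mathbb E_0\Big(\frac{dP_h}{dP_0}\Big)^2=(1-2\beta^2)^{-NT/2}\le1+h^2+Ch^4.$$

The statistic $S$ has mean $h$ under both laws, and mean 0 and variance 1 under $P_0$. Each likelihood ratio $\mathcal L$ thus satisfies

$$\mathbb E_0(\mathcal L-1-hS)^2=\mathbb E_0\mathcal L^2-1-h^2\le Ch^4.$$

This proves (A.11).

**Case 2: $N+s^2=O(r\sqrt{NT})$.** Take $\sigma=1$ and set

$$\ell=\lfloor r/2\rfloor,\quad n=N-\ell,\quad m=T-\ell,\quad a=20\max(s,\sqrt N),\quad c^2=\frac{h}{\ell\sqrt{nm}}.$$

Then $(ca)^2\le Ch$. Choose $h$ small enough that $ca\le1/10$.

Partition the rows into groups of sizes $\ell,n$ and the columns into groups of sizes $\ell,m$. Let $P_0$ now be the law under which all entries of $X$ and $Z$ are independent centered normal variables. Their variance is $a^2/m$ in block $X_{12}$, $a^2/n$ in block $Z_{21}$, and 1 elsewhere.

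Let $\mathcal G$ be the set of pairs $(A,B)\in\mathbb R^{\ell\times m}\times\mathbb R^{n\times\ell}$ whose singular values all lie in $[a/2,2a]$. Write $\varphi$ for standard Gaussian densities. Normalize the finite measure

$$1_{\mathcal G}(A,B)\,\varphi(A-X_{12}-cB^\top X_{22})\,\varphi(B-Z_{21}-cZ_{22}A^\top)\,dA\,dB\,dP_0(X,Z). \tag{A.12}$$

Let $Q_h$ be the resulting law of $(X,Y)$, with $Y=Z$.

*(a) $Q_h$ is a mixture of models in the class.* Given $(A,B)$, the matrices $X$ and $Z$ are independent and Gaussian. The columns of $X$ are independent, and the first $\ell$ are standard. Each of the others has precision matrix

$$I+\begin{pmatrix}(m/a^2)I&cB^\top\\cB&c^2BB^\top\end{pmatrix}.$$

The perturbation has rank at most $2\ell$ and norm at most $1/2$. The mean of these $m$ columns is

$$\begin{pmatrix}I\\(cm/a^2)B\end{pmatrix}\Big(I+\frac m{a^2}(I+c^2B^\top B)\Big)^{-1}A.$$

The conditional mean $\Pi_1$ of $X$ therefore has rank $\ell$. Its block 12 has singular values in $[0.49a,2a]$. Its block 22 has norm at most $4cm\le\min(\sqrt m,a/100)$.

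The same calculation applies to the rows of $Z$. Its conditional mean $\Gamma$ has rank $\ell$, with singular values in $[0.49a,2a]$ in block 21. Block 22 of $\Gamma$ has norm at most $4cn\le\min(\sqrt n,a/100)$.

Blocks 12 and 21 share no row or column. By Weyl's inequality, both the joint and the separate strength are at least $a/4\ge s$. The squared Frobenius norms are $O(\ell a^2)=o(NT)$. All requirements of the class hold for large $N$.

Put $G=X_{22}^\top Z_{22}/\sqrt{nm}$ and $S=\operatorname{tr}G$. For a large absolute constant $C_0$, let

$$\mathcal E=\{\|X_{22}\|\le C_0\sqrt n,\ \|G\|\le C_0^2\}.$$

The bounds on the block-22 means, together with (A.1) applied conditionally, show that $\mathcal E$ holds w.p.a.1 under both $Q_h$ and $P_0$.

*(b) The density of $Q_h$.* Put $\theta=h/\ell$ and take $hC_0^2\le1/2$. The linear map

$$(A,B)\mapsto(A-cB^\top X_{22},\ B-cZ_{22}A^\top)$$

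has determinant $\det(I-\theta G)^\ell$, which is positive on $\mathcal E$. Integrate $(A,B)$ out of (A.12). On $\mathcal E$, the density $dQ_h/dP_0$ is then proportional to $w\mathcal L$, where

$$\mathcal L=\det(I-\theta G)^{-\ell}.$$

Here $w=w(X,Z)$ is the probability that the solution of

$$A=X_{12}+\xi+cB^\top X_{22},\qquad B=Z_{21}+\zeta+cZ_{22}A^\top$$

lies in $\mathcal G$, for independent standard Gaussian matrices $\xi,\zeta$.

Under $P_0$, (F3) shows that w.p.a.1 the singular values of $X_{12}+\xi$ and $Z_{21}+\zeta$ lie in $[0.99a,1.01a]$. It also shows that $c\|X_{22}\|$ and $c\|Z_{22}\|$ are at most $1/10$. On this event $\|A\|$ and $\|B\|$ are at most $1.2a$, so the two feedback terms have norm at most $0.12a$. The solution then lies in $\mathcal G$. Hence $w\to1$ in $P_0$-probability.

*(c) Expansion of $\mathcal L$.* Work under $P_0$, conditionally on an $X_{22}$ with $\|X_{22}\|\le C_0\sqrt n$. The set of $Z_{22}$ for which $\mathcal E$ holds is convex, and its probability tends to one uniformly. On this set put $\mathcal R=\log\mathcal L-hS$. Its gradient in $Z_{22}$ is

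$$\frac h{\sqrt{nm}}\,X_{22}\big[(I-\theta G)^{-1}-I\big]^\top,$$

which has Frobenius norm at most $Ch\theta\le Ch^2$. Extend $\mathcal R$ to a $Ch^2$-Lipschitz function of $Z_{22}$ on the whole space.

To locate $\mathcal R$, expand the determinant in orthogonal minors, a device used by Bordenave et al. (2022). By Cauchy–Binet,

$$\det(I-\theta G)=\sum_{j\ge0}(-\theta)^jS_j,\qquad S_j=(nm)^{-j/2}\sum_{|\mathcal I|=|\mathcal J|=j}\det(X_{22})_{\mathcal I\mathcal J}\,\det(Z_{22})_{\mathcal I\mathcal J},$$

with $S_0=1$ and $S_1=S$. Distinct minors of $Z_{22}$ are orthogonal, and those of order $j$ have second moment $j!$. The sum of the squared minors of order $j$ of $X_{22}$ is the $j$th elementary symmetric function of its squared singular values. It is therefore at most $|X_{22}|_2^{2j}/j!$, which gives

$$\mathbb E_0[S_j^2\mid X_{22}]\le C_0^{2j}.$$

By Chebyshev's inequality, with conditional probability at least $1/2$ the event $\mathcal E$ holds, $|S|\le C$, and $|\det(I-\theta G)-1+\theta S|\le C\theta^2$. For small $h$, these imply $|\mathcal R|\le C\ell\theta^2\le Ch^2$.

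By (F1), $|\mathcal R|/h^2$ then has bounded conditional exponential moments of every fixed order. So does $|S|$, since $S$ is conditionally centered normal with variance at most $C_0^2$. The inequality $|e^{x+y}-1-x|\le(x^2+|y|)e^{|x|+|y|}$ now gives

$$\mathbb E_0\big[1_{\mathcal E}(\mathcal L-1-hS)^2\big]\le Ch^4.$$

Since $0\le w\le1$ and $w1_{\mathcal E}\to1$ in probability,

$$\mathbb E_0\big|w\mathcal L1_{\mathcal E}-1-hS\big|\le Ch^2+o(1).$$

In particular $\mathbb E_0[w\mathcal L1_{\mathcal E}]=1+O(h^2)+o(1)$. Because $Q_h(\mathcal E)\to1$, the density of $Q_h$ is within $Ch^2+o(1)$ of $1+hS$ in $L^1(P_0)$.

*(d) The law $P_h$.* Draw $(X,Z)$ from (A.12) with $c=0$, and set $Y=Z+\beta X$ with $\beta=h/\sqrt{nm}$. By (a) and $\beta\to0$, this is a mixture of models in the class. By (b), the law of $(X,Z)$ is within $o(1)$ of $P_0$ in total variation.

Under $P_0$, deleting the shift $\beta X$ outside block 22 changes the law by $o(1)$ in total variation. Indeed, the Kullback–Leibler divergence is at most $\beta^2(\ell a^2+\ell N)\to0$. By the calculation in Case 1, the likelihood ratio of the remaining shift is within $Ch^2$ of $1+hS$ in $L^1(P_0)$. Together with (c), this proves (A.11). $\square$
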